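# Every pattern emerges: rare clustering in mean-field transformer models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tokens sampled independently and uniformly on the circle and evolved by unnormalized self-attention typically develop a periodic pattern, selected by the most unstable Fourier mode. We ask which other patterns the same model produces, and how often. We prove that it produces all of them. At every fixed temperature, $N$ tokens pass through any given neighborhood of any probability measure with probability at least a negative power of $N$. For all large $n$, the probability of ever forming $n$ equal and equally spaced clusters has exact order $N^{-\kappa_n}$, with $\kappa_n$ explicit in terms of Bessel functions. On spheres of any dimension, we find up to constant factors the probabilities of the patterns seen on leaving the uniform measure. This yields the sharp rate at which the typical periodicity sets in.

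## 1 Introduction

A self-attention layer moves each token toward a weighted average of the others. In the continuous-depth model of Sander et al. (2022) and Geshkovski et al. (2023), tokens are particles on a sphere, and they eventually form a single cluster. What a network of finite depth can represent is therefore decided by the configurations visited before this collapse.

Bruno, Pasqualotto and Agazzi (2024) identified the first of these configurations for $N$ independent uniform tokens. Sampling noise of degree $k$ is amplified at a rate $\gamma_k$, and the fastest degree $k_{\max}$ wins. On the circle, the resulting pattern is $k_{\max}$-periodic with probability tending to one.

We study the complementary event. One might expect it to be exponentially unlikely, as any macroscopic deviation is at bounded depth. One might also expect it to contain only a few competing periodic patterns. Both expectations are false.

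**Contributions.** For every fixed inverse temperature $\beta>0$ we prove the following.

1. On the circle, every probability measure is approached, to any accuracy, with polynomial probability and at depth $O(\ln N)$.
2. For large $n$, the regular $n$-gon is approached at some depth with probability of order $N^{-\kappa_n}$, where $\kappa_n=\sum_{k<n}(\gamma_k/\gamma_n-1)$. For odd $n$, no arrangement of $n$ equal clusters is less likely, up to constants.
3. In every dimension, the first macroscopic pattern obeys matching polynomial upper and lower bounds, with exponents in an explicit discrete set.

Along the way we show that, for large $n$, regular polygons are the only local minimizers of the attention energy of $n$ points on the circle.

**Related works.** Final collapse on the circle is proved by Polyanskiy et al. (2025), and mean-field rates for small $\beta$ by Chen et al. (2025). Meta-stability is studied by Geshkovski et al. (2024a) for separated initial clusters, and by Bruno et al. (2025) for large $\beta$. These works concern typical or prepared data. Geshkovski et al. (2024b) reach prescribed measures by choosing the weights of the network, whereas our weights are fixed. From Bruno et al. (2024) we take the setting and the use of energy estimates in negative Sobolev spaces.

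The closest probabilistic results are those of Bakhtin and Chen (2019a,b). They obtain polynomial asymptotics for atypical exits of a finite-dimensional diffusion from a repelling point, assuming simple eigenvalues and a smooth linearizing conjugacy. The form of our exponent comes from their work and from a conjecture of Mikami (1995). Our third contribution is a counterpart, up to constants, for an empirical measure with infinitely many unstable directions. It allows multiple eigenvalues and resonances. The first two contributions depend on the global geometry of the attention flow, and we know of no earlier analogue.

Reversing depth gives a gradient descent of a kernel discrepancy. Lin and Rigollet (2026) use entropy to prove weak convergence of such flows to the uniform measure; see also Chizat et al. (2026). We need exponential convergence, which we prove for a dense set of data on the circle. Global minimality of regular polygons is a case of the theorem of Cohn and Kumar (2007).

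**Structure of the paper.** Section 2 fixes notation, Section 3 states the results, and Section 4 concludes. The proofs are in the appendices.

## 2 Framework and notation

Let $\mu_\infty$ be the uniform probability measure on $\mathbb S^{d-1}$, $d\ge2$. Densities are taken with respect to it. The tokens start independently with law $\mu_\infty$ and solve
$$\dot x_i=P_{x_i}\Big(\frac1N\sum_{j=1}^Ne^{\beta\langle x_i,x_j\rangle}x_j\Big),\qquad P_xy=y-\langle x,y\rangle x.\tag{USA}$$
Put $W(q)=\beta^{-1}e^{\beta q}$ and $W*\mu(x)=\int W(\langle x,y\rangle)\,d\mu(y)$. The empirical measure $\mu^N_t$ solves
$$\partial_t\mu+\operatorname{div}(\mu\,\chi[\mu])=0,\qquad \chi[\mu]=\nabla (W*\mu).$$
This equation defines a continuous flow, for $t\in\mathbb R$, on the compact space $\mathcal P$ of probability measures with the Wasserstein distance $W_1$. We write $\nu_t$ for the solution with $\nu_0=\nu$.

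Let $\mathbb H_k$ be the space of spherical harmonics of degree $k$, with dimension $Z_k$ and orthogonal projection $\Pi_k$. Convolution with $W$ acts on $\mathbb H_k$ by a number $\hat W_k>0$. The linearization $\mathcal L=-\Delta W*$ at $\mu_\infty$ acts by
$$\gamma_k=k(k+d-2)\hat W_k,$$
and $\gamma_k\to0$. For $d=2$ we have $\hat W_k=I_k(\beta)/\beta$, where $I_k$ is the modified Bessel function.

The energy and the mean compression rate are
$$\mathcal E(\mu)=\sum_{k\ge1}\hat W_k\|\Pi_k\mu\|_{L^2}^2,\qquad D(\mu)=-\int\operatorname{div}\chi[\mu]\,d\mu=\sum_{k\ge1}\gamma_k\|\Pi_k\mu\|_{L^2}^2 .$$
The energy is nondecreasing along the flow, and $D\ge\mathcal E>0$ away from $\mu_\infty$. We denote by $\operatorname{Ent}$ the relative entropy with respect to $\mu_\infty$. Constants never depend on $N$, and probability estimates are meant for large $N$.

## 3 Rare pattern results

### 3.1 Rare patterns: setup and discussion

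Define the *emergence rate* of $\nu\in\mathcal P$ and the *cost* of a rate $\lambda>0$ by
$$\Lambda(\nu)=\liminf_{t\to\infty}-\frac1t\ln W_1(\nu_{-t},\mu_\infty),\qquad \kappa(\lambda)=\frac12\sum_{k\ge1}Z_k\Big(\frac{\gamma_k}{\lambda}-1\Big)_+ .$$

A linear heuristic explains the second formula. Noise of size $N^{-1/2}$ growing at rate $\lambda$ becomes visible at depth $T=\ln N/(2\lambda)$. A coordinate with rate $\gamma_k>\lambda$ stays bounded until then only if it starts in an interval of length $e^{-\gamma_kT}$. This has probability about $N^{1/2}e^{-\gamma_kT}$, and the product of these factors is $N^{-\kappa(\lambda)}$.

The heuristic does not say which measures have a positive emergence rate. Nor does it exclude that a pattern is reached more cheaply at a later depth, through mergers of clusters. On the circle we resolve both points.

### 3.2 Rare patterns: precise statements

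Consider the event
$$\mathcal V_N(\nu,\epsilon)=\{W_1(\mu^N_t,\nu)<\epsilon\text{ for some }t\ge0\}.$$
On the circle, an *$n$-point measure* is a measure $\frac1n\sum_{j=1}^n\delta_{\theta_j}$, with repetitions allowed. It is a *regular $n$-gon* if the points are equally spaced at distance $2\pi/n$. Set
$$\kappa_n=\sum_{k=1}^{n-1}\Big(\frac{k^2I_k(\beta)}{n^2I_n(\beta)}-1\Big).$$
In the next two theorems, $n_0$ is a sufficiently large integer depending only on $\beta$.

**Theorem 3.1 (Every pattern emerges).** *Let $d=2$, $\beta>0$, $\nu\in\mathcal P$ and $\epsilon>0$. Let $n\ge n_0$ be odd, and suppose that $n>\pi/\epsilon$ or that $\nu$ is an $n$-point measure. Then there is $c>0$ such that*
$$\mathbb P(\mathcal V_N(\nu,\epsilon))\ge cN^{-\kappa_n}.$$
*The bound already holds for a visit at a deterministic depth $\ln N/(2\gamma_n)+O(1)$.*

The target may have clusters of arbitrary masses and positions, or a density, or a Cantor support. By continuity of the flow, any finite piece of any trajectory is also followed with polynomial probability.

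**Theorem 3.2 (Probability of $n$ clusters).** *Let $d=2$, $\beta>0$, $n\ge n_0$, and let $\omega$ be a regular $n$-gon. For every sufficiently small $\epsilon>0$,*
$$\mathbb P(\mathcal V_N(\omega,\epsilon))\asymp N^{-\kappa_n}.$$
*The same holds for the union of these events over all rotations of $\omega$. Moreover, for each $\kappa'>\kappa_n$ there is $c>0$ such that, with probability at least $N^{-\kappa'}$, the measure $\mu_t^N$ stays within $\epsilon$ of $\omega$ during an interval of length $c\ln N$.*

Since $\kappa_n\to\infty$, no single exponent works for all targets in Theorem 3.1.

In general dimension we observe the tokens when they first develop a macroscopic pattern. Fix any $h>0$ and define $\tau_h$ by
$$\int_0^{\tau_h}D(\mu_t)\,dt=h.$$
At this depth the flow has compressed volume around the tokens by $e^{-h}$, in geometric mean. It is finite for every solution other than $\mu_\infty$. Put
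$$\Sigma_h=\{\nu\in\mathcal P:\ \operatorname{Ent}(\nu)=h,\ \Lambda(\nu)>0\}.$$

**Theorem 3.3 (Law of the first pattern).** *Let $d\ge2$ and $\beta,h>0$.*

1. *The set of values of $\Lambda$ on $\Sigma_h$ is exactly $\{\gamma_k:k\ge1\}$.*
2. *For $\nu\in\Sigma_h$ and every sufficiently small $\epsilon>0$,*
$$\mathbb P\big(W_1(\mu^N_{\tau_h},\nu)<\epsilon\big)\asymp N^{-\kappa(\Lambda(\nu))}.$$
3. *If $F\subset\mathcal P$ is closed, $\lambda>0$, and $\Lambda\le\lambda$ on $F\cap\Sigma_h$, then $\mathbb P(\mu^N_{\tau_h}\in F)\le CN^{-\kappa(\lambda)}$.*

In particular, a closed set disjoint from $\Sigma_h$ has probability smaller than any power of $N$.

We call a measure on the circle *$k$-periodic* if it is invariant under rotation by $2\pi/k$.

**Corollary 3.4 (Failure of periodicity).** *Let $d=2$, and suppose $\gamma_k$ is maximal only at $k_{\max}\ge2$. Put $\gamma'=\max\{\gamma_k:k_{\max}\nmid k\}$. For small $\epsilon>0$, the probability that $\mu^N_{\tau_h}$ is at distance at least $\epsilon$ from all $k_{\max}$-periodic measures is $\asymp N^{-\kappa(\gamma')}$.*

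**Remark 3.5.** Bruno et al. (2024) simulate $\beta=2,5,7$. For these values the exponent $\kappa(\gamma')$ equals $\gamma_2/\gamma_3-1\approx0.44$, $\gamma_3/\gamma_4-1\approx0.14$ and $\gamma_4/\gamma_3-1\approx0.06$, respectively. The typical pattern thus becomes certain very slowly as the context grows.

### 3.3 Description of the proof

**Leaving the uniform measure.** Appendix A separates the modes faster than $\lambda$ from the others by an invariant cone. In Appendix B we move the whole sample by a finite-dimensional family of diffeomorphisms of size $N^{-1/2}$. This changes its law by a controlled factor and turns probabilities into volumes in the parameter space. A Jacobian estimate and a degree argument then give Theorem 3.3.

**Reaching every pattern.** We construct an orbit from $\mu_\infty$ to the regular $n$-gon (Lemma C.1). We show that almost every $n$-point measure tends to a regular $n$-gon backward in time (Proposition C.2). We then join the two orbits (Proposition C.3). This is possible because the polygon forms at rate $\gamma_n$, far below the rates of the $n-1$ modes that deform it.

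**Excluding cheaper routes.** Every orbit that emerges faster than $\gamma_n$ acquires more energy than the regular $n$-gon (Proposition C.4), and so cannot approach it later.

## 4 Conclusions and future works

The most unstable mode determines the typical pattern, while the whole spectrum determines the probabilities of the others. On the circle, temperature changes the cost of a pattern but rules none out.

The constants and the threshold $n_0$ are not explicit. Also $\ln\kappa_n\sim n\ln n$, so only the first few exponents of Theorem 3.3 could be seen in simulations. We have not proved Theorem 3.1 for $d\ge3$. By Proposition B.3, it would suffice to show that $\{\Lambda>0\}$ is dense in $\mathcal P$. The softmax-normalized model is not treated here.

# Appendix

## A Dynamics near the uniform measure

### A.1 Preliminaries

Let $\|\cdot\|$ be the norm of $H^{-s}(\mathbb S^{d-1})$ with $s=2d$, defined through $1-\Delta$. For $\mu\in\mathcal P$ write $|\mu|=\|\mu-\mu_\infty\|$. By Sobolev embedding, $H^{s-1}\subset C^1$ and $\mathcal P$ is bounded in $H^{2-s}$. Together with interpolation and the smoothness of $W$, this gives
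$$\|\mu-\mu'\|_{H^{1-s}}\le CW_1(\mu,\mu'),\qquad \|\mu-\mu_\infty\|_{H^{1-s}}\le C|\mu|^{1/2},\qquad\|\chi[f]\|_{C^j}\le C_j\|f\|.\tag{1}$$
By compactness, $\|\cdot\|$ and $W_1$ induce the same topology on $\mathcal P$. Also, $D$ is a bounded quadratic form in $\mu-\mu_\infty$.

**Lemma A.1.** *Suppose $|\nu_t|=O(e^{bt})$ as $t\to-\infty$, with $b>0$. Then $\nu_t=(X_t)_\#\mu_\infty$ for diffeomorphisms satisfying $\dot X_t=\chi[\nu_t]\circ X_t$. Moreover,*
$$W_1(\nu_t,\mu_\infty)=O(e^{bt}),\qquad \operatorname{Ent}(\nu_t)=\int_{-\infty}^tD(\nu_u)\,du .$$

*Proof.* The fields $\chi[\nu_t]$ are $O(e^{bt})$ in every $C^j$. Their flow from time $t_0$ to time $t$ therefore converges smoothly, as $t_0\to-\infty$, to a diffeomorphism $X_t$ within $O(e^{bt})$ of the identity. It sends $\mu_\infty$ to $\nu_t$. Finally $\operatorname{Ent}(\nu_t)=-\int\ln\det \nabla X_t\,d\mu_\infty$, and Liouville's formula gives the last identity. ∎

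Thus $\Lambda$ may be computed with either distance. If $\Lambda(\nu)>0$ and $\nu\ne\mu_\infty$, the entropy increases strictly and continuously from $0$ to $\infty$. Such an orbit meets each $\Sigma_h$ exactly once.

### A.2 An invariant cone

Fix $\lambda>0$ and let $E=\bigoplus_{\gamma_k>\lambda}\mathbb H_k$. Let $\mathsf P$ be the projection on $E$, and put
$$\mathsf Q=I-\mathsf P,\quad m=\dim E,\quad\Gamma=\operatorname{tr}\mathcal L|_E,\quad\lambda_+=\min\{\gamma_k:\gamma_k>\lambda\},\quad b=\tfrac12(\lambda+\lambda_+).$$
Then $\Gamma-m\lambda=2\lambda\kappa(\lambda)$. If $E=\{0\}$, we set $\lambda_+=2\lambda$ and let Lebesgue measure on $E$ be the unit mass. Constants may depend on $\lambda$.

**Lemma A.2.** *The difference $\eta=\mu-\mu'$ of two solutions satisfies*
$$\|\mathsf P\dot\eta-\mathcal L\mathsf P\eta\|\le\ell\|\eta\|,\qquad\frac d{dt}\|\mathsf Q\eta\|\le\lambda\|\mathsf Q\eta\|+\ell\|\eta\|,\tag{2}$$
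*where $\ell(t)=C(|\mu_t|+|\mu_t'|)^{1/2}$. In particular, $\frac d{dt}\|\eta\|\le C\|\eta\|$ on all of $\mathcal P$.*

*Proof.* With $v=\chi[\mu]$,
$$\dot\eta=\mathcal L\eta-\operatorname{div}(\eta v)-\operatorname{div}\big((\mu'-\mu_\infty)\chi[\eta]\big).$$
By (1), the last term has norm at most $C|\mu'|^{1/2}\|\eta\|$. Since $\mathsf P$ is smoothing, both $\mathsf P\operatorname{div}(\eta v)$ and $\operatorname{div}((\mathsf P\eta)v)$ have norm at most $C|\mu|\|\eta\|$.

It remains to treat $f=\mathsf Q\eta\in H^{1-s}$. Put $A=(1-\Delta)^{s/2}$ and $g=A^{-2}f$. Then
$$\langle\operatorname{div}(fv),f\rangle_{H^{-s}}=-\langle Ag,A(v\cdot\nabla g)\rangle_{L^2}=\frac12\int(\operatorname{div}v)(Ag)^2-\langle Ag,[A,v\cdot\nabla]g\rangle_{L^2}.$$
The commutator is a differential operator of order $s$ with coefficients $O(|\mu|)$. The expression is therefore $O(|\mu|\|f\|^2)$. ∎

Fix $r>0$ so small that $\ell\le(\lambda_+-\lambda)/8$ when $|\mu|,|\mu'|\le r$. While both solutions stay in this ball, the *cone* $\|\mathsf Q\eta\|\le\|\mathsf P\eta\|$ is forward invariant. Indeed, on its boundary $\|\mathsf P\eta\|-\|\mathsf Q\eta\|$ has derivative at least $(\lambda_+-\lambda-4\ell)\|\mathsf P\eta\|$. In the cone,
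$$\frac d{dt}\|\mathsf P\eta\|\ge(\lambda_+-2\ell)\|\mathsf P\eta\|\ge b\|\mathsf P\eta\|.\tag{3}$$

**Lemma A.3.** *Suppose $|\mu_t|\le r$ on $[0,T]$. If $\mu_t-\mu_\infty$ is outside the cone, then $|\mu_t|\le C|\mu_0|e^{\lambda t}$. In all cases,*
$$|\mu_t|\le C|\mu_0|e^{\lambda t}+2re^{b(t-T)}\qquad(0\le t\le T).\tag{4}$$

*Proof.* If $\mu_t-\mu_\infty$ is outside the cone, it is outside on all of $[0,t]$. There $q=\|\mathsf Q(\mu-\mu_\infty)\|$ satisfies $|\mu|\le2q$ and $\dot q\le\lambda(1+C\sqrt q)q$. Hence $q/(1+C\sqrt q)^2$ has logarithmic derivative at most $\lambda$, which proves the first claim. If it is inside the cone, apply (3) on $[t,T]$. ∎

### A.3 Emergence rates

**Lemma A.4.** *Let $\nu\ne\mu_\infty$. If $\Lambda(\nu)>\lambda$, then $\nu_t-\mu_\infty$ lies in the cone until $|\nu_t|$ first reaches $r$. If $\Lambda(\nu)>0$, then $\Lambda(\nu)$ is one of the $\gamma_k$, and $|\nu_t|=O(e^{\Lambda(\nu)t})$ as $t\to-\infty$.*

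*Proof.* If the first claim failed at time $t$, Lemma A.3 would give $|\nu_t|\le C|\nu_{t_0}|e^{\lambda(t-t_0)}$. The right side tends to zero as $t_0\to-\infty$, a contradiction.

For $\lambda=\max_k\gamma_k$ the cone is $\{0\}$, so $\Lambda(\nu)\le\max_k\gamma_k$. Now choose $0<\lambda<\Lambda(\nu)$ with no $\gamma_k$ strictly between them. Since $\ell$ is integrable at $-\infty$, (3) gives $|\nu_t|=O(e^{\lambda_+t})$. Hence $\lambda_+\le\Lambda(\nu)\le\lambda_+$. ∎

**Lemma A.5.** *Let $\mu^j$ be solutions that first reach $|\cdot|=r$ at times $t_j\ge0$, with $|\mu_0^j|e^{\lambda t_j}\to0$. Along a subsequence, $\mu^j_{t_j}\to\nu$ with $|\nu|=r$ and $\Lambda(\nu)>\lambda$. Moreover, $\mu^j_{\tau_h}$ converges to the point where the orbit of $\nu$ meets $\Sigma_h$.*

*Proof.* Continuity of the flow gives $t_j\to\infty$. Take a convergent subsequence. By (4), $|\nu_t|\le2re^{bt}$ for $t\le0$. Also $|\mu^j_{t_j+t}|\le Ce^{\lambda t}$ for $-t_j\le t\le0$. Dominated convergence and Lemma A.1 give
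$$\int_0^{t_j+u}D(\mu_t^j)\,dt\to\operatorname{Ent}(\nu_u)\qquad(u\in\mathbb R).$$
The limit is strictly increasing in $u$. So $\tau_h-t_j$ converges to the $u$ with $\operatorname{Ent}(\nu_u)=h$. ∎

It follows that
$$\Sigma_h\cap\{\Lambda>\lambda\}\ \text{ is compact.}\tag{5}$$
Indeed, given $\nu^j$ in this set, start $\mu^j$ sufficiently far in the past of $\nu^j$. Then $|\mu_0^j|e^{\lambda t_j}\le1/j$ and $W_1(\mu^j_{\tau_h},\nu^j)\le1/j$, and Lemma A.5 applies.

**Lemma A.6.** *For every $k\ge1$ there is $\nu$ with $\Lambda(\nu)=\gamma_k$ and $\Pi_k\nu\neq0$.*

*Proof.* Choose $\lambda$ with $\lambda_+=\gamma_k$, a small $\varrho>0$, and $y\in\mathbb H_k$ with $0<\|y\|<\varrho$. Consider the initial data $(1+a)\mu_\infty$ with $a\in E$ and $\|a\|\le\varrho$. Their perturbations start in the cone.

By (3) and Lemma D.1, for every $T$ one of these solutions has $\mathsf P\mu_T=y$ and $|\mu_t|\le2\varrho e^{b(t-T)}$ on $[0,T]$. A limit point $\nu$ of $\mu_T$ as $T\to\infty$ has $\mathsf P\nu=y$ and $|\nu_t|\le2\varrho e^{bt}$ for $t\le0$. By Lemma A.4, $\Lambda(\nu)\ge\gamma_k$.

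The nonzero perturbation $\nu-\mu_\infty$ has no component faster than $\gamma_k$, so it lies outside the cone for the threshold $\gamma_k$. For small $\varrho$, Lemma A.4 then excludes $\Lambda(\nu)>\gamma_k$. ∎

## B Probability estimates

### B.1 From probabilities to volumes

The perturbation $\mu_0^N-\mu_\infty$ is an average of $N$ independent, bounded, centered vectors in a Hilbert space. The second moment bound and McDiarmid's inequality give
$$\mathbb P(\sqrt N|\mu^N_0|\ge R)\le Ce^{-cR^2}\qquad(R\ge0).\tag{6}$$

For small $a\in E$, let $\Phi_a$ be the time-one map of the field $-\nabla\Delta^{-1}a/(1+ta)$, as in Moser (1965). It depends smoothly on $a$, equals the identity for $a=0$, and sends $\mu_\infty$ to $(1+a)\mu_\infty$. Write $\mu^a=(\Phi_a)_\#\mu$. We have
$$\|g\circ\Phi_a-g\circ\Phi_{a'}\|_{H^{s-1}}\le C\|a-a'\|\|g\|_{H^s}.$$
Testing $\mu-\mu_\infty$ against this difference and using (1), we obtain
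$$\|\mu^a-\mu^{a'}-(a-a')\|\le C|\mu|^{1/2}\|a-a'\|.\tag{7}$$

The measure $(\mu_0^N)^a$ is the empirical measure of a sample from $(1+a)\mu_\infty$. Let $R\ge1$ and $\|a\|\le N^{-1/2}$. On $\{\sqrt N|\mu_0^N|\le R\}$, the log-likelihood ratio is
$$\sum_i\ln(1+a(x_i))=N\int a\,d(\mu_0^N-\mu_\infty)+O(1)=O(R).$$
Let $\mathcal B\subset E$ be a centered ball of radius at most $N^{-1/2}$. Averaging over $a\in\mathcal B$, we find that every Borel set $A\subset\{\sqrt N|\mu|\le R\}$ satisfies
$$\mathbb P(\mu_0^N\in A)=e^{O(R)}\,\mathbb E\,\frac{\operatorname{Leb}\{a\in\mathcal B:(\mu_0^N)^a\in A\}}{\operatorname{Leb}\mathcal B}.\tag{8}$$

Let $\mathcal G_T$ be the set of $\mu$ such that $|\mu|e^{\lambda T}\le1$ and $|\mu_t|<r$ on $[0,T]$.

**Lemma B.1.** *There is $r_0>0$ with the following property. Let $\mu$ be an empirical measure with $|\mu|\le r_0$, and put $\pi_t(a)=\mathsf P(\mu^a)_t$. Every Borel set $G\subset\{a:\|a\|\le r_0,\ \mu^a\in\mathcal G_T\}$ satisfies*
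$$\operatorname{Leb}\pi_T(G)\asymp e^{\Gamma T}\operatorname{Leb}G,$$
*uniformly in $\mu$, $T$ and $G$.*

*Proof.* Choose $r_0$ so that the factor $C|\mu|^{1/2}$ in (7) is at most $1/4$. Then $\mu^a-\mu^{a'}$ starts in the cone, and (3) shows that $\pi_T$ is injective on $G$.

The map $(t,a)\mapsto\pi_t(a)$ is smooth, since it comes from an ODE. Let $J_t$ be its differential in $a$ at a point of $G$, so that $\|J_0-I\|\le1/4$. Orbits with nearby parameters also stay in the ball of radius $r$ up to time $T$. Difference quotients in (2) therefore give
$$\|(\dot J_t-\mathcal LJ_t)\xi\|\le C|(\mu^a)_t|^{1/2}\|J_t\xi\|\qquad(\xi\in E).$$
Hence $J_t$ is invertible and $\frac d{dt}\ln\det J_t=\Gamma+O(|(\mu^a)_t|^{1/2})$. By (4), $|(\mu^a)_t|\le Ce^{\lambda(t-T)}$, so the error has bounded integral. The change of variables formula concludes the proof. ∎

### B.2 The upper bound

Call a solution *$\alpha$-slow* if $|\mu_t|<r$ for all $t\ge0$ such that $|\mu_0|e^{\lambda t}\le\alpha$.

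**Proposition B.2.** *For $0<\alpha\le1$, we have $\mathbb P(\mu^N\text{ is }\alpha\text{-slow})\le C_\alpha N^{-\kappa(\lambda)}$.*

*Proof.* For an integer $1\le R\le\ln N$, let $A_R$ be the set of $\alpha$-slow data with $R-1\le\sqrt N|\mu|<R$. Then $A_R\subset\mathcal G_T$, where $e^{\lambda T}=\alpha\sqrt N/R$.

Apply (8) with radius $N^{-1/2}$. By (7), the set of parameters in the numerator is empty unless $\sqrt N|\mu_0^N|\in[R-C,R+C]$. In that case Lemma B.1 bounds its volume by $Ce^{-\Gamma T}$, because its image under $\pi_T$ is bounded. With (6),
$$\mathbb P(\mu^N_0\in A_R)\le Ce^{CR-cR^2}N^{m/2}e^{-\Gamma T}=Ce^{CR-cR^2}(R/\alpha)^{\Gamma/\lambda}N^{-\kappa(\lambda)}.$$
Sum over $R$. By (6), the remaining event has probability smaller than any power of $N$. ∎

### B.3 The lower bound

**Proposition B.3.** *Let $0<\lambda\le\lambda_0\le\Lambda(\nu)$, with $\lambda_0$ finite, and put $T=\ln N/(2\lambda_0)$. There is $u\ge0$ such that, for every small $\delta>0$,*
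$$\mathbb P\Big(\|\mu_t^N-\nu_{t-T-u}\|\le8\delta N^{-1/2}e^{\lambda t}\ \text{ for all }t\in[0,T]\Big)\ge c_\delta N^{-\lambda\kappa(\lambda)/\lambda_0}.$$

*Proof.* By Lemmas A.1 and A.4 and (1), after replacing $\nu$ with some $\nu_{-u}$ we may assume
$$\|\nu_t-\mu_\infty\|_{H^{1-s}}\le r_1e^{\lambda_0t}\qquad(t\le0),$$
with $r_1$ as small as we wish.

The vectors $\sqrt N(\nu_{-T}-\mu_\infty)$ then lie in a compact subset of $H^{-s}$. By the Hilbert space central limit theorem, $\sqrt N(\mu_0^N-\mu_\infty)$ converges in law to white noise, whose support is the whole subspace of mass zero. Covering the compact set by finitely many balls of radius $\delta/2$, we see that the event
$$\sqrt N\|\mu_0^N-\nu_{-T}\|\le\delta\tag{9}$$
has probability at least $c_\delta>0$.

Fix a sample $\mu$ satisfying (9). For $\|a\|\le6\delta N^{-1/2}$, put
$$\eta_t=(\mu^a)_t-\nu_{t-T},\qquad w=\sqrt Ne^{-\lambda t}\mathsf P\eta_t,\qquad q=\sqrt Ne^{-\lambda t}\|\mathsf Q\eta_t\|.$$
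By (7), $\|w(0)-\sqrt Na\|\le2\delta$ and $q(0)\le2\delta$.

As long as $\|w\|,q\le4\delta$, both solutions have size at most $(r_1+8\delta)e^{\lambda(t-T)}$. Here we used $e^{\lambda T}\le\sqrt N$. For small $r_1$ and $\delta$, they stay in the open ball of radius $r$, and $\int\ell\le1/8$. By (2), $\dot q\le8\delta\ell$, so in fact $q\le3\delta$. When $\|w\|$ reaches $4\delta$, its logarithmic derivative is at least $\lambda_+-\lambda-2\ell>0$.

Lemma D.1, in the variable $\sqrt Na$, now applies. Let $G$ be the set of parameters for which $\|w\|,q\le4\delta$ on $[0,T]$. Its image under $\pi_T$ contains a ball of radius $4\delta N^{-1/2}e^{\lambda T}$, and $\mu^a\in\mathcal G_T$ for $a\in G$. By Lemma B.1, $G$ occupies a fraction at least
$$ce^{-(\Gamma-m\lambda)T}=cN^{-\lambda\kappa(\lambda)/\lambda_0}$$
of the parameter ball. Conclude by (8) with $R=1$. ∎

### B.4 Proofs of Theorem 3.3 and Corollary 3.4

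*Proof of Theorem 3.3.* Part 1 follows from Lemmas A.1, A.4 and A.6.

For part 3, there is $\alpha>0$ such that every solution with $\mu_{\tau_h}\in F$ is $\alpha$-slow. Otherwise Lemma A.5 would produce a point of $F\cap\Sigma_h$ with $\Lambda>\lambda$. Proposition B.2 gives the bound.

The upper bound in part 2 follows from part 3 and (5), with $\lambda=\Lambda(\nu)$. For the lower bound, use Proposition B.3 with $\lambda=\lambda_0=\Lambda(\nu)$. By Lemma A.2, on its event we have
$$\|\mu_t^N-\nu_{t-T-u}\|\le C\delta e^{\lambda(t-T)}\qquad(0\le t\le T+u+1).$$
Thus, uniformly for $|t|\le1$,
$$\int_0^{T+u+t}D(\mu^N_{t'})\,dt'=\operatorname{Ent}(\nu_t)+O(\delta)+o(1).$$
For small $\delta$, this forces $\tau_h$ close to $T+u$, and $W_1(\mu^N_{\tau_h},\nu)<\epsilon$. ∎

*Proof of Corollary 3.4.* Take $\lambda=\gamma'$ and suppose $\Lambda(\nu)>\gamma'$. Let $\eta_t$ be the difference between $\nu_t$ and its rotation by $2\pi/k_{\max}$. Then $\mathsf P\eta_t=0$, so $\frac d{dt}\|\eta\|\le(\gamma'+\ell)\|\eta\|$. At $-\infty$, $\ell$ is integrable and $e^{-\gamma't}\|\eta_t\|\to0$. Hence $\eta=0$, so $\nu$ is periodic. Part 3 of Theorem 3.3 gives the upper bound.

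Lemma A.6 provides an orbit that is not $k_{\max}$-periodic and has $\Lambda=\gamma'$. Part 2 gives the lower bound. ∎

## C Global dynamics on the circle

### C.1 Preliminaries

We use the angle $\theta$ and write $W(\theta)=\sum_{k\in\mathbb Z}\hat W_ke^{ik\theta}$, with $\hat W_{-k}=\hat W_k$ and $\gamma_{-k}=\gamma_k$. Put $c_k=\int e^{-ik\theta}d\mu$ and, for $k\ne0$, $z_k=ic_k/k$. The velocity and the evolution of the moments are
$$v=W'*\mu=\sum_{k\ne0}\gamma_kz_ke^{ik\theta},\qquad\dot z_k=\int e^{-ik\theta}v\,d\mu .\tag{10}$$

The power series of $I_k$ gives
$$\frac{(\beta/2)^k}{k!}\le I_k(\beta)\le I_0(\beta)\frac{(\beta/2)^k}{k!}.\tag{11}$$
Hence $\gamma_{k+1}/\gamma_k=O(1/k)$. For large $n$, we have $\gamma_k>\gamma_n$ exactly when $1\le k<n$, so that $\kappa(\gamma_n)=\kappa_n$. Likewise $\hat W_n=\min_{k\le n}\hat W_k$, and
$$\sum_{k\ge n}\gamma_k\le2\gamma_n,\qquad\sum_{k=1}^{n}\gamma_k^{-1}\le2\gamma_n^{-1}.$$
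Throughout this appendix $n$ is large. Constants $C,c$ depend only on $\beta$, and $C_n$ may also depend on $n$.

To an $n$-point measure we associate the polynomial $\prod_j(\zeta-e^{i\theta_j})=\sum_{k=0}^na_k\zeta^{n-k}$. Newton's identities and the fact that the roots have modulus one give
$$a_0=|a_n|=1,\qquad ka_k=-n\sum_{l=1}^ka_{k-l}\bar c_l,\qquad a_{n-k}=a_n\bar a_k.\tag{12}$$

### C.2 From the uniform measure to the polygon

**Lemma C.1.** *For each regular $n$-gon $\omega$ there is an $n$-periodic $\mu^*$ with $\Lambda(\mu^*)\ge\gamma_n$ and $\mu_t^*\to\omega$ as $t\to+\infty$.*

*Proof.* By rotation, suppose $0$ is a vertex. Start from $(1+\alpha\cos n\theta)\mu_\infty$, with $\alpha>0$ small. The solution is even and $n$-periodic. In the variable $\varphi=n\theta$, its characteristics solve
$$\dot\varphi=-2\sum_{j\ge1}\frac{\gamma_{jn}}jc_{jn}\sin j\varphi=-g(t,\varphi)\sin\varphi.$$
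Since $|\sin j\varphi|\le j|\sin\varphi|$,
$$g\ge g_0(t):=2\gamma_nc_n-2\sum_{j\ge2}\gamma_{jn}|c_{jn}|.$$

We have $\dot c_{jn}=j\int g\sin\varphi\sin j\varphi\,d\mu_t$. While $g_0>0$, this implies $|\dot c_{jn}|\le j^2\dot c_n$. Therefore
$$c_n\text{ is nondecreasing},\qquad|c_{jn}|\le j^2c_n,\qquad g_0\ge\gamma_nc_n,\tag{13}$$
where the last inequality uses $\sum_{j\ge2}j^2\gamma_{jn}\le\gamma_n/2$. So $g_0$ never vanishes, and (13) holds for all $t\ge0$.

Choose $\lambda$ with $\lambda_+=\gamma_n$. By (3), the solution reaches size $r$ at a time $t_\alpha$ with $\alpha e^{bt_\alpha}\le C_n$. As $\alpha\to0$, Lemmas A.4 and A.5 give a limit $\mu^*\ne\mu_\infty$ with $\Lambda(\mu^*)\ge\gamma_n$.

Its orbit is even, $n$-periodic and satisfies (13), so $c_n(\mu^*)>0$. Every characteristic with $\varphi\in(-\pi,\pi)$ therefore tends to $0$. Since $\mu^*$ has a density, $\mu_t^*\to\omega$. ∎

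### C.3 The backward dynamics of $n$ points

**Proposition C.2.** *Regard $\mathcal E$ as a function of $(\theta_1,\dots,\theta_n)$. For large $n$, every critical point with positive semidefinite Hessian is a regular $n$-gon.*

*Proof.* At such a point, $v(\theta_i)=0$ for all $i$, and
$$\sum_iv'(\theta_i)\xi_i^2-\frac1n\sum_{i,j}W''(\theta_i-\theta_j)\xi_i\xi_j\ge0\qquad(\xi\in\mathbb R^n).$$
Taking the trace and using $W''(0)=-e^\beta$ gives $D\le e^\beta/n$. If $\theta_i=\theta_j$ with $i\ne j$, the choice $\xi_i=-\xi_j=1$, with other entries zero, gives $v'(\theta_i)\ge0$.

We test these conditions against the logarithmic repulsion of the points, which is the drift of Dyson's circular Brownian motion. For smooth $f$, set
$$\mathcal Cf=\frac1{n^2}\sum_{i\ne j}\frac{f(\theta_i)-f(\theta_j)}2\cot\frac{\theta_i-\theta_j}2,$$
where a summand means $f'(\theta_i)$ if $\theta_i=\theta_j$. The conditions above imply $\mathcal Cv\ge0$.

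Use $\cot\frac{x-y}2=i\frac{e^{ix}+e^{iy}}{e^{ix}-e^{iy}}$, sum over all pairs, and subtract the diagonal. For $k\ge1$ this gives
$$\mathcal Ce^{ik\theta}=i\Big[\Big(1-\frac kn\Big)\bar c_k+\sum_{l=1}^{k-1}\bar c_l\bar c_{k-l}\Big].$$
The part $v_k$ of $v$ with frequencies $\pm k$ thus satisfies
$$-\mathcal Cv_k=2k\hat W_k\Big[\Big(1-\frac kn\Big)|c_k|^2+\operatorname{Re}\Big(c_k\sum_{l=1}^{k-1}\bar c_l\bar c_{k-l}\Big)\Big].\tag{14}$$

*Low frequencies.* Put $K=\lfloor3n/4\rfloor$ and $y_k=(k\hat W_k)^{1/2}|c_k|$. Then $S:=\sum_{k=1}^Ky_k^2\le D\le e^\beta/n$. By (11),
$$\frac{k\hat W_k}{l\hat W_l\,(k-l)\hat W_{k-l}}\le C\binom kl^{-1}\le C2^{-\min(l,k-l)}.$$
The cubic terms in (14), summed over $k\le K$, are therefore bounded by
$$C\sum_{l<K}2^{-l/2}y_l\sum_{l<k\le K}y_ky_{k-l}\le CS^{3/2}.$$
The quadratic terms contribute at least $S/2$.

Write $v_>=\sum_{k>K}v_k$, $p=\lfloor n/2\rfloor$ and $\delta=\max_{1\le k\le p}|c_k|$. Since $\mathcal Cv\ge0$ and $S$ is small,
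$$\hat W_p\delta^2\le S\le4\,\mathcal Cv_>.\tag{15}$$
By (14), $|\mathcal Cv_>|\le C\gamma_K$. The ratio $\gamma_K/\hat W_p$ is smaller than any power of $1/n$, and hence so is $\delta$.

*Location of the points.* Induction in (12) gives $|a_k|\le n\delta$ for $1\le k\le p$, and then for $0<k<n$. If $\delta=0$, the polynomial is $\zeta^n+a_n$ and we are done.

Suppose $\delta>0$. On the circle of radius $5n\delta$ around a root of $\zeta^n+a_n$, this binomial has modulus at least $\frac52n^2\delta$. The other terms total at most $2n^2\delta$. By Rouché's theorem, the points lie within $O(n\delta)$ of the vertices of a regular $n$-gon, one near each vertex.

*High frequencies.* The points are now distinct, so
$$\mathcal Cv_>=\frac1{n^2}\sum_iv_>(\theta_i)\sum_{j\ne i}\cot\frac{\theta_i-\theta_j}2 .$$
By oddness, both $v_>(\theta_i)$ and the inner sum vanish at a regular $n$-gon. The kernel defining $v_>$ has Lipschitz constant $O(\gamma_K)$, so $|v_>(\theta_i)|\le C\gamma_Kn\delta$. Since $\sum_{j=1}^{n-1}\sin^{-2}(\pi j/n)=O(n^2)$, the inner sum is $O(n^3\delta)$.

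Now (15) gives $\hat W_p\delta^2\le Cn^3\gamma_K\delta^2$, which is impossible for large $n$. ∎

We use two standard facts about gradient descent of a real-analytic function on a torus. Every trajectory converges (Łojasiewicz, 1963). For almost every initial point, the Hessian at the limit is positive semidefinite. The second fact follows from the center-stable manifold theorem (Shub, 1987, Theorem III.7); see Geshkovski et al. (2023, Lemma A.1).

The backward dynamics of $n$ points is $\dot\theta_i=-\frac n2\partial_i\mathcal E$. Consequently, *almost every $n$-point measure tends to a regular $n$-gon as $t\to-\infty$.*

### C.4 Joining the two orbits

The next proof constructs strong unstable fibers along $\mu^*$, in the spirit of Fenichel (1974), with estimates that remain uniform as $\mu_t^*$ becomes atomic.

**Proposition C.3.** *For large odd $n=2p+1$, every $n$-point measure lies in the closure $\mathcal M$ of $\{\Lambda\ge\gamma_n\}$.*

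*Proof.* Fix a regular $n$-gon $\omega$. Take $\mu^*$ from Lemma C.1 and write $\mu_t^*=(X_t^*)_\#\mu_\infty$ as in Lemma A.1. Periodicity gives $\|\dot X^*\|_\infty\le4\gamma_n/n$. It also shows that the functions
$$e_k=e^{ikX_t^*},\qquad0<|k|\le p,$$
are orthonormal in $L^2(\mu_\infty)$ at every time, because $2p<n$.

*Step 1: a cone along $\mu^*$.* Consider another solution $\mu_t=(X_t)_\#\mu_\infty$, where $X=X^*+\xi$ follows its characteristics. Put
$$z=(z_k(\mu_t))_{0<|k|\le p},\qquad g=\xi-\sum z_ke_k.$$
The vector $z$ lies in the Euclidean space $\mathcal Z=\{z:z_{-k}=\bar z_k\}$, and $\|\xi\|_2\le|z|+\|g\|_2$. These moments vanish for $\mu_t^*$, so
$$|z_k|\le\|\xi\|_2,\qquad z_k=\langle\xi,e_k\rangle+O(n\|\xi\|_2^2).\tag{16}$$

The part of $W'$ with frequencies $|k|>p$ has Lipschitz constant at most $4\gamma_{p+1}$. Hence (10) gives
$$\dot\xi=\sum\gamma_kz_ke_k+R,\qquad\|R\|_2\le8\gamma_{p+1}\|\xi\|_2+C_n\|\xi\|_2^2.$$
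By periodicity $\langle\dot X^*,e_k\rangle=0$, so $\dot z_k=\gamma_kz_k+R_k$ with
$$R_k=\langle R,e_k\rangle+\int(e^{-ikX}-e^{-ikX^*})\dot X\,d\mu_\infty.$$
The integral is at most $p\|\xi\|_2(4\gamma_n/n+C\|\xi\|_2)$ in modulus. Finally,
$$\dot g=R-\sum R_ke_k-\dot X^*\sum ikz_ke_k .$$
Using orthonormality and $\sqrt n\gamma_n\le\gamma_{p+1}$, we obtain
$$|(R_k)_k|+\|\dot g\|_2\le(C\gamma_{p+1}+C_n\|\xi\|_2)(|z|+\|g\|_2).$$

Take $n$ large and then $\varrho$ small, so that the prefactor is at most $\gamma_p/8$ when $\|\xi\|_2\le3\varrho$. While $|z|\le\varrho$, the cone $\|g\|_2\le|z|$ is then forward invariant, and in it
$$\frac d{dt}|z|\ge\frac{\gamma_p}2|z|.$$
The radius $\varrho$ does not depend on time.

*Step 2: prescribing the moments.* Fix $y\in\mathcal Z$ with $|y|<\varrho$, and times $t_0<t_1$. Start at time $t_0$ with $\xi=\sum\alpha_ke_k$, where $\alpha\in\mathcal Z$ and $|\alpha|\le2\varrho$. By (16), at that time $|z-\alpha|=\|g\|_2\le C_n|\alpha|^2$. For small $\varrho$ these data lie in the cone. Lemma D.1 gives a solution with
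$$z(t_1)=y,\qquad W_1(\mu_t,\mu_t^*)\le\|\xi\|_2\le2\varrho e^{\gamma_p(t-t_1)/2}\quad(t_0\le t\le t_1).$$
Let $t_0\to-\infty$. A limit point $\nu^{t_1}$ of $\mu_{t_1}$ has moments $y$ and satisfies
$$W_1(\nu_t^{t_1},\mu^*_{t_1+t})\le2\varrho e^{\gamma_pt/2}\qquad(t\le0).$$
Since $\gamma_p/2\ge\gamma_n$, we have $\Lambda(\nu^{t_1})\ge\gamma_n$. Now let $t_1\to\infty$. A limit point $\nu\in\mathcal M$ has moments $y$, and
$$W_1(\nu_t,\omega)\le2\varrho e^{\gamma_pt/2}\qquad(t\le0).\tag{17}$$

*Step 3: $\nu$ is an $n$-point measure.* The velocity of $\nu_t$ has Lipschitz constant at most $4\gamma_n+CW_1(\nu_t,\omega)$. Its flow $\Psi_t$ from time $t\le0$ to time $0$ thus has Lipschitz constant at most $C_ne^{-4\gamma_nt}$. By (17),
$$W_1(\nu,(\Psi_t)_\#\omega)\le C_ne^{(\gamma_p/2-4\gamma_n)t}\to0\qquad(t\to-\infty).$$
The set of $n$-point measures is closed, so it contains $\nu$.

*Step 4: identification.* Let $\nu'$ be any $n$-point measure that tends to $\omega$ backward in time. After moving it backward, its moments $y=z(\nu')$ satisfy $|y|<\varrho$. Let $\nu\in\mathcal M$ be the measure constructed for this $y$.

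The product $\prod_je^{i\theta_j}$ is conserved, because $W'$ is odd. For both $\nu$ and $\nu'$ it therefore equals its value at $\omega$. By (12), this product and $c_1,\dots,c_p$ determine an $n$-point measure. Hence $\nu'=\nu$.

The set $\mathcal M$ is closed and invariant under the flow. By Section C.3 it contains almost every $n$-point measure, and hence all of them. ∎

### C.5 An energy barrier

**Proposition C.4.** *For large $n$, if $\nu\ne\mu_\infty$ and $\Lambda(\nu)>\gamma_n$, then $\sup_t\mathcal E(\nu_t)>\mathcal E(\omega)$ for a regular $n$-gon $\omega$.*

*Proof.* Let $\hat v_l=\gamma_lz_l$ be the Fourier coefficients of the velocity, and put
$$V(t)=n\sum_{l\ne0}e^{|l|/n}\int_{-\infty}^t|\hat v_l|,\qquad B(t)=\sum_{k\ne0}|c_k|.$$
We have $V>0$. By Lemma A.4, $V=O(e^{\gamma_{n-1}t})$ as $t\to-\infty$. We work on the interval where $V\le1/8$.

By (10),
$$|c_k(t)|\le\mathbf 1_{k=0}+|k|\sum_l\int_{-\infty}^t|\hat v_l||c_{k-l}|.$$
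Iterate this inequality. In the $j$-th term, with frequencies $l_1+\dots+l_j=k$, the prefactors multiply to at most $(\sum|l_i|)^j$. After summation over $k$, time ordering contributes $1/j!$. Since $x^j/j!\le n^je^{x/n}$, these terms total at most $V^j$. For fixed $k$, the remainder after $j$ steps is likewise at most $e^{|k|/n}V^j$, which tends to zero. Hence $B\le V/(1-V)\le2V$.

Now set
$$Y=n\sum_{0<|k|<n}|z_k|,\qquad f=n\sum_{0<|k|<n}|\hat v_k|\ge\gamma_{n-1}Y,\qquad F(t)=\int_{-\infty}^tf.$$
The sequence $e^{l/n}\gamma_l$ decreases for $l\ge n$, so
$$f\le\dot V\le3f+3\gamma_nB\le3f+6\gamma_nV.\tag{18}$$
From $\dot z_k=\gamma_kz_k+\sum_{l\ne k}\hat v_lc_{k-l}$ we get $\dot Y\ge f-B\dot V\ge f-2V\dot V$ almost everywhere. Therefore
$$Y\ge F-V^2.\tag{19}$$

We claim that $V\le4F$. At a time when $V=4F$, (19) gives $Y\ge V/8$. Then (18) gives
$$\frac d{dt}(V-4F)\le(6\gamma_n-\gamma_{n-1}/8)V<0.$$
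So if $V>4F$ at one time, the same holds at all earlier times. Integrating (18) there gives $V\le24\gamma_n\int_{-\infty}^tV$. The positive function $e^{-24\gamma_nt}\int_{-\infty}^tV$ would then be nonincreasing while tending to $0$ at $-\infty$. This contradiction proves the claim.

It follows that $Y\ge V/8$ and $\dot V\ge\gamma_{n-1}V/8$. Thus $V$ reaches $1/8$ in finite time, and then $Y\ge1/64$. Since $\mathcal E=\sum_{k\ne0}\gamma_k|z_k|^2$, the Cauchy–Schwarz inequality gives $Y^2\le4n^2\mathcal E/\gamma_{n-1}$.

At that time $\mathcal E\ge c\hat W_{n-1}$. On the other hand, $\mathcal E(\omega)=2\sum_{j\ge1}\hat W_{jn}=O(\hat W_{n-1}/n)$. ∎

### C.6 Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* Placing points at the quantiles $(j-\frac12)/n$ approximates any $\nu$ within $\pi/n$ in $W_1$. Under either hypothesis, Proposition C.3 thus gives $\nu'$ with $W_1(\nu,\nu')<\epsilon$ and $\Lambda(\nu')\ge\gamma_n$.

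Apply Proposition B.3 to $\nu'$ with $\lambda=\lambda_0=\gamma_n$. On its event, Lemma A.2 gives $\|\mu^N_{T+u}-\nu'\|\le8\delta e^{Cu}$. For small $\delta$, this implies $W_1(\mu^N_{T+u},\nu)<\epsilon$. ∎

*Proof of Theorem 3.2.* The lower bound follows in the same way, taking $\nu'=\mu_t^*$ from Lemma C.1 with $t$ large.

For the last assertion, apply Proposition B.3 to $\mu^*$ with $\lambda_0=\gamma_n$. Choose $\lambda<\gamma_n$ so close to $\gamma_n$ that $\lambda\kappa(\lambda)/\gamma_n<\kappa'$. The error at time $T$ is $O(N^{-(1-\lambda/\gamma_n)/2})$. By Lemma A.2 it remains $o(1)$ for a further time $2c\ln N$, if $c$ is small. Since $\mu_t^*\to\omega$, the assertion follows.

For the upper bound, take $\lambda=\gamma_n$. We claim that, for some $\alpha>0$, every solution that comes within $\alpha$ of a regular $n$-gon at a nonnegative time is $\alpha$-slow. Proposition B.2 then finishes the proof.

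If the claim fails, there are solutions $\mu^j$ as in Lemma A.5 and times $s_j\ge0$ such that $\mu^j_{s_j}$ tends to a regular $n$-gon $\omega'$. Let $\nu=\lim\mu^j_{t_j}$, so that $\nu\neq\mu_\infty$ and $\Lambda(\nu)>\gamma_n$. Pass to a subsequence along which $s_j-t_j\to u\in[-\infty,\infty]$.

- If $u=-\infty$, then (4) gives $\omega'=\mu_\infty$, which is false.
- If $u$ is finite, then $\omega'=\nu_u$. This is impossible, since $\nu_u$ has a density by Lemma A.1.
- If $u=+\infty$, monotonicity of the energy gives $\mathcal E(\omega')\ge\sup_t\mathcal E(\nu_t)$. This contradicts Proposition C.4. ∎

## D Auxiliary results

The following is a form of Ważewski's topological principle.

**Lemma D.1.** *Let $\mathcal B$ be the closed centered ball of radius $R$ in a Euclidean space $E$, and let $0<\varrho\le R$. Let $w:[0,T]\times\mathcal B\to E$ be continuous, with $|w(0,a)-a|\le R-\varrho$ on $\partial\mathcal B$. Put*
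$$\vartheta(a)=\min\big(T,\ \inf\{t:|w(t,a)|\ge\varrho\}\big).$$
*Suppose that $|w(t,a)|>\varrho$ immediately after $\vartheta(a)$ whenever $\vartheta(a)<T$. Then every $y$ with $|y|<\varrho$ equals $w(T,a)$ for some $a$ such that $|w(t,a)|<\varrho$ on $[0,T]$.*

*Proof.* The function $\vartheta$ is lower semicontinuous by continuity of $w$, and upper semicontinuous by hypothesis. It vanishes on $\partial\mathcal B$. The continuous map $G(a)=w(\vartheta(a),a)-y$ therefore satisfies $|G(a)-a|<R$ on $\partial\mathcal B$. By Brouwer's theorem it has a zero. At this zero $|w(\vartheta(a),a)|<\varrho$, which forces $\vartheta(a)=T$. ∎
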